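\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\steer}[1]{\xrightarrow{\ #1\ }}
\newcommand{\step}[2]{\medskip\noindent\underline{\textit{Step #1}}: #2\par\smallskip}
\DeclareMathOperator{\sgn}{sgn}
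\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\inte}{int}

\title{A Finite-Horizon Folk Theorem for Bang-Bang\\ Nonzero-sum Stochastic Differential Games on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ players who add bounded, costless controls to the drift of a Brownian motion on the circle and who observe only the state. For smooth running and terminal payoffs satisfying two generic conditions, we prove that the set of all Nash equilibrium payoffs, divided by the horizon $T$, converges to an explicit convex body as $T\to\infty$. Each interior point of this body is attained exactly, for all large $T$, by a strict bang-bang equilibrium. With two players the limit is the whole set of feasible and individually rational payoffs. With three or more it can be strictly smaller. The proof exploits the discontinuity in $z$ of the generator of the associated backward stochastic differential equation.
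\end{abstract}

\section{Introduction}
The subject of this article is the set of all equilibrium payoffs of a nonzero-sum stochastic differential game of bang-bang type. We begin by describing the game.

There are $N\ge2$ players, who act on a one-dimensional state
\begin{equation}\label{eq:state}
dX_t=\big(f(X_t)+u^1_t+\dots+u^N_t\big)dt+dW_t,\qquad |u^i_t|\le a_i .
\end{equation}
The controls are nonanticipative functions of the path of $X$, so nobody sees the actions of the others. Player $i$ maximizes
\begin{equation}\label{eq:payoff}
J_i(u)=\E\Big[\int_0^Th_i(X_t)\,dt+g_i(X_T)\Big].
\end{equation}
The functions $f,g_i,h_i$ are smooth and periodic. A Nash equilibrium is a profile $u=(u^1,\dots,u^N)$ from which no player gains by deviating alone. Since the controls cost nothing, best replies jump between $-a_i$ and $a_i$. The backward stochastic differential equation (BSDE) of the game therefore has a discontinuous generator.

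\medskip
Hamad\`ene and Mu \cite{HM}, building on \cite{HLP}, overcame this discontinuity and constructed an equilibrium for two players with terminal payoffs on the line. Existence was also obtained by PDE methods in \cite{Man,HaMa}. These works produce one equilibrium, whose conditional payoffs are functions of $(t,X_t)$. They do not say which payoffs the players can reach in equilibrium, and in particular whether they can cooperate efficiently.

Sets of equilibrium payoffs have been studied in two ways. The first uses approximate equilibria. Buckdahn, Cardaliaguet and Rainer \cite{BCR} characterize their limit payoffs when the controls are observed, and Cardaliaguet and Rainer \cite{CR} use punishments based on the state in an ergodic game. For drift control with unobserved actions, Qiao and Zhang \cite{QZ} describe the set value of \cite{FRZ}, assuming that the set-valued Hamiltonian is continuous. This assumption fails here.

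The second way is that of repeated games. A \emph{folk theorem} says that patient players can sustain all feasible payoffs above their minmax values. Under imperfect public monitoring, such theorems are known for discounted games with infinite horizon, under conditions that make deviations statistically identifiable \cite{FLM,HSTV,BF}. With a finite horizon, the theorems of Beno\^it and Krishna \cite{BK} and of H\"orner and Renault \cite{HR} assume that the stage game already has several equilibrium payoffs. In differential games with strictly convex costs the behaviour is different. Average equilibrium payoffs converge to a single vector in the models of \cite{CJ,CZ}. For the analogue of \eqref{eq:state} with two players and quadratic costs, Wang \cite{Wang} finds terminal conditions with several equilibria, but proves that uniqueness is generic.

\medskip
In the present article we determine the long-horizon limit of the set $\cE(T,x)$ of payoffs of \emph{exact} equilibria of \eqref{eq:state}--\eqref{eq:payoff}. We make two generic assumptions, stated precisely as (H1) and (H2) below:

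(i) no nontrivial linear combination of $h_1,\dots,h_N$ is constant on an interval;

(ii) the $g_i$ have nondegenerate and distinct critical points, at which the vectors $g'$ span $\R^N$; or $g=0$ and $h$ has this property.

\noindent Then $\cE(T,x)/T$ converges to a convex body $Q$ given by scalar ergodic equations. Every interior point of $Q$ is, for all large $T$, the average payoff of a strict bang-bang equilibrium (Theorem \ref{th:main}).

For $N=2$, $Q$ is the set of all feasible and individually rational payoffs. Thus the folk theorem holds, although the horizon is finite, only the sum of the actions affects the observations, and there is no public randomization device. For $N$ players of equal strength $a$ we find
\[
Q=F_{Na}\cap\big(F_{(N-2)a}+\R^N_+\big),
\]
where $F_c$ is the feasible set for a total push bounded by $c$. For $N\ge3$ this can be strictly smaller than the feasible and individually rational set. We know of no earlier folk theorem for exact equilibria of a finite-horizon Brownian game with unobserved actions. The bang-bang structure is essential: with any positive quadratic cost, the equilibrium is unique for every $T$ (Section \ref{sec:gen}).

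\medskip
The difficulty is that the set of continuation payoffs is a single point at time $T$. We go backwards from $T$ in three stages. First, a small ball of payoffs appears at once. Indeed, a player can be induced to reverse her action in a strip of width $w$ along her switching curve. This moves the payoffs of the others by order $w$, and the incentives needed have variance of order $w^3$ only. Second, any ball grows until it contains a ball of arbitrary radius. This is the central step. We have no description of the Markov equilibria at large times, so we argue on a maximal convex set, with a strong maximum principle. Third, a large ball can be moved with any velocity in the interior of $Q$.

Several ideas are borrowed. The treatment of continuation payoffs as a controlled state comes from Abreu, Pearce and Stacchetti \cite{APS} and Sannikov \cite{San}. The definition of $Q$ by half-spaces and the third stage adapt \cite{FL,FLM,HSTV}. Financing early cooperation by multiplicity at the end is the idea of \cite{BK}, and the comparison of orders near a deadline recalls the revision games of Kamada and Kandori \cite{KK}.

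\medskip
The rest of the paper is arranged as follows. Subsection \ref{ss:problem} sets up the game and Subsection \ref{ss:limit} defines $Q$. Subsection \ref{ss:main} states the intermediate results and the main theorem, which are proved in Subsection \ref{ss:proofs}. Section \ref{sec:gen} discusses extensions and limitations.

\section{Bang-bang games with a long horizon and BSDEs with discontinuous generators}

\subsection{Statement of the problem}\label{ss:problem}
Let $\TT=\R/2\pi\mathbf Z$ and let $f:\TT\to\R$ and $g,h:\TT\to\R^N$ be of class $C^\infty$. Fix $a_1,\dots,a_N>0$ and set
\[
A=\sum_ia_i,\qquad U=\prod_i[-a_i,a_i],\qquad b(u)=\sum_iu^i\quad(u\in U).
\]
The control sets $[0,1]$ and $[-1,1]$ of \cite{HM} correspond to $(a_1,a_2)=(\frac12,1)$, after adding $\frac12$ to $f$. We write $(e_i)$ for the canonical basis of $\R^N$, $\BB_r$ for the closed ball of radius $r$ about $0$, and $\|\cdot\|$ for the supremum norm. Inequalities between vectors are understood coordinatewise.

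We use the weak formulation. Let $B$ be a one-dimensional Brownian motion under $\PP$, with augmented filtration $(\cF_t)$, and let $X_t=x+B_t\in\TT$. A control is a progressively measurable process $u$ with values in $U$. Let $\PP^u$ be the Girsanov measure on $\cF_T$ under which
\[
W^u_t=B_t-\int_0^t\big(f(X_s)+b(u_s)\big)ds
\]
is a Brownian motion. The payoff vector is $J(u)=\E^u[\int_0^Th(X_t)dt+g(X_T)]$.

The control $u$ is a \emph{Nash equilibrium} if $J_i(u')\le J_i(u)$ whenever $u'$ differs from $u$ only in its $i$th component. It is \emph{strict} if equality forces $u'=u$, $dt\otimes d\PP$-a.e. It is \emph{bang-bang} if $|u^i|=a_i$ a.e.\ for every $i$. We denote by $\cE(T,x)$ the set of payoffs of Nash equilibria, and by $\cE^*(T,x)$ the set of payoffs of strict bang-bang ones.

Call $\phi\in C^\infty(\TT;\R^N)$ \emph{nondegenerate} if:
\begin{itemize}
\item $\phi_i''\neq0$ at every critical point of $\phi_i$, for each $i$;
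\item no point is critical for two components;
\item the vectors $\phi'(x)$, where $x$ ranges over the critical points of the components, span $\R^N$.
\end{itemize}
For $N=2$ the last condition follows from the second. Our assumptions are the following.

\medskip
\noindent\textbf{(H1)} For every $n\in\R^N\setminus\{0\}$, the function $n\cdot h$ is not constant on any nonempty open interval.

\noindent\textbf{(H2)} Either $g$ is nondegenerate, or $g=0$ and $h$ is nondegenerate.

\begin{remark}
Condition (H1) and nondegeneracy hold on open dense subsets of $C^\infty(\TT;\R^N)$. Indeed, (H1) holds if the Wronskian of $h_1',\dots,h_N'$ has only zeros of finite order. This is an open condition, satisfied by trigonometric polynomials with linearly independent derivatives. Nondegeneracy is open, and its first two conditions are dense. For the third, choose a critical point $x_k$ of each $\phi_k$ and perturb the off-diagonal entries of $(\phi_i'(x_k))_{i,k}$ to make this matrix invertible.
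\end{remark}

\subsection{Bang-bang type controls and the limit set}\label{ss:limit}
The Hamiltonian of player $i$ is $h_i(x)+z_i(f(x)+b(u))$. We call $(z,u)\in\R^N\times U$ \emph{compatible} if every player maximizes her Hamiltonian, that is, if
\[
z_iu^i=a_i|z_i|,\qquad i=1,\dots,N.
\]
For $n\in\R^N\setminus\{0\}$ and $j$ with $n_j\ne0$, put
\[
c_j(n)=\begin{cases}A,&n_j>0,\\ A-2a_j,&n_j<0,\end{cases}
\qquad\quad c(n)=\max_{j:\,n_j\neq0}c_j(n)\in(-A,A].
\]
Then for every $s\in\R$,
\begin{equation}\label{eq:static}
\max\big\{s\,b(u):\ (z,u)\text{ compatible},\ n\cdot z=s\big\}=c(n)|s|.
\end{equation}
To obtain the value $c_j(n)|s|$, take $z=(s/n_j)e_j$ and let the players other than $j$ push in the direction of $s$. Conversely, if $n\le0$ and $s\ne0$, some player $j$ with $n_j<0$ has $z_js<0$ and must push against $s$.

For $|c|\le A$ and $n\in\R^N$ consider the ergodic equation
\begin{equation}\label{eq:erg}
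\tfrac12\chi''+f\chi'+c|\chi'|+n\cdot h=\lambda\quad\text{on }\TT,\qquad\chi(0)=0.
\end{equation}
It has a unique solution $(\lambda(c,n),\chi_{c,n})\in\R\times C^2(\TT)$, which depends continuously on $(c,n)$. This is classical (cf.\ \cite{AL}). In dimension one, the derivative of a periodic solution vanishes somewhere and is then bounded by Gronwall's lemma. This gives existence by vanishing discount, and compactness. Uniqueness follows from the strong maximum principle.

For a bounded Borel function $\beta$, let $\pi_\beta$ be the invariant law of the diffusion with drift $f+\beta$. For $0\le c\le A$, let $F_c$ be the closed convex hull of $\{\int h\,d\pi_\beta:|\beta|\le c\}$. Integrating \eqref{eq:erg} against $\pi_\beta$, and noting that $\beta=\pm c\sgn\chi'$ is extremal, we get
\begin{equation}\label{eq:support}
\lambda(c,n)=\max_{y\in F_c}n\cdot y,\qquad\lambda(-c,n)=\min_{y\in F_c}n\cdot y\qquad(0\le c\le A).
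\end{equation}
In particular $\lambda$ is nondecreasing in $c$. The set $F_A$ is the set of \emph{feasible} long-run payoffs. The \emph{minmax value} of player $i$ is the value of the ergodic zero-sum game that she plays against all the others, namely
\[
v_i=\lambda(2a_i-A,e_i)=-\lambda(c(-e_i),-e_i).
\]
A vector $y$ is \emph{individually rational} if $y\ge v$. Finally we define
\begin{equation}\label{eq:Q}
Q=\big\{y\in\R^N:\ n\cdot y\le\lambda(c(n),n)\ \text{ for all }n\ne0\big\}\subset F_A\cap(v+\R^N_+).
\end{equation}

\subsection{Main result}\label{ss:main}
A \emph{plan} on a time interval is a progressively measurable triple $(Y,Z,u)$ such that $Y$ is bounded and continuous, $\int|Z_t|^2dt<\infty$ a.s., and
\begin{equation}\label{eq:bsde}
dY_t=-h(X_t)\,dt+Z_t\,dW^u_t,\qquad (Z_t,u_t)\text{ is compatible }\ dt\otimes d\PP\text{-a.e.}
\end{equation}
It is \emph{strict} if, a.e., no coordinate of $Z$ vanishes. The first result is the usual link between the game and its BSDE (cf.\ \cite{HM} and \cite[Proposition 2.7]{QZ}).

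\begin{proposition}\label{pr:bsde}
A control $u$ is a Nash equilibrium with payoff $y$ if and only if it belongs to a plan on $[0,T]$ with $Y_0=y$ and $Y_T=g(X_T)$. If the plan is strict, then $u$ is strict and bang-bang.
\end{proposition}

\begin{proposition}\label{pr:upper}
Assume {\rm(H1)}. Then $Q$ is compact and convex, with nonempty interior. There is $C$ such that $\cE(T,x)\subset TQ+\BB_C$ for all $T$ and $x$.
\end{proposition}

To construct equilibria we solve \eqref{eq:bsde} forwards. For a bounded Borel map $\Phi:\TT\to\R^N$ and a nonempty bounded Borel set $K\subset\R^N$, let
\[
[\Phi+K]=\{(x,y)\in\TT\times\R^N:\ y-\Phi(x)\in K\},\qquad[\Phi]=[\Phi+\{0\}].
\]
We write $[\Phi+K]\steer{\tau}[\Phi'+K']$ if the following holds for every starting point of $X$ and every $t\ge0$. From any $\cF_t$-measurable $Y_t$ with $(X_t,Y_t)\in[\Phi+K]$ there starts a plan on $[t,t+\tau]$ with $(X_{t+\tau},Y_{t+\tau})\in[\Phi'+K']$ a.s. Such relations can be composed. They are preserved by adding the same constant vector to both sides, and by finite unions on the left.

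The next three results are the three stages described in the introduction.

\begin{proposition}\label{pr:seed}
Assume {\rm(H2)}. There are $\tau>0$, $r>0$ and a continuous $\Phi_0$ such that $[\Phi_0+\BB_{2r}]\steer{\tau}[g]$, by means of strict plans.
\end{proposition}

\begin{theorem}\label{th:growth}
Assume {\rm(H1)}. For every bounded Borel $\Phi_0$ and all $r,R>0$, there are $\tau>0$ and $d\in\R^N$ such that $[d+\BB_R]\steer{\tau}[\Phi_0+\BB_r]$.
\end{theorem}

\begin{proposition}\label{pr:move}
For every compact $Q_1\subset\inte Q$ there is $R$ such that $[sq]\steer{s}[0+\BB_R]$ for all $q\in Q_1$ and $s>0$.
\end{proposition}

Together they give our main result.

\begin{theorem}\label{th:main}
Assume {\rm(H1)} and {\rm(H2)}. For every compact $Q_0\subset\inte Q$ there is $T_0$ such that
\[
TQ_0\subset\cE^*(T,x)\subset\cE(T,x)\subset TQ+\BB_C\qquad\text{for all }T\ge T_0,\ x\in\TT,
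\]
where $C$ does not depend on $Q_0$. In particular $\cE(T,x)/T$ and $\cE^*(T,x)/T$ converge to $Q$ in the Hausdorff distance, uniformly in $x$.
\end{theorem}

\begin{corollary}\label{co:folk}
Under the same assumptions:

{\rm(i)} If $N=2$, the limit is $Q=F_A\cap(v+\R^2_+)$.

{\rm(ii)} If $a_1=\dots=a_N=a$, the limit is $Q=F_{Na}\cap(F_{(N-2)a}+\R^N_+)$. It coincides with $F_{Na}\cap(v+\R^N_+)$ if and only if $v\in F_{(N-2)a}$.
\end{corollary}

\begin{example}
Let $f=0$, $g=0$ and $h=(\cos,\sin)$. For $n=e_1$ and $c>0$, equation \eqref{eq:erg} is solved by the even function with $\chi'(x)=2e^{2cx}\int_0^xe^{-2cy}(\lambda-\cos y)\,dy\le0$ on $[0,\pi]$, where $\lambda$ is fixed by $\chi'(\pi)=0$. By rotation invariance, $F_c$ is the disc of radius
\[
r(c)=\frac{4c^2}{1+4c^2}\coth(\pi c).
\]
For $(a_1,a_2)=(\frac12,1)$ we obtain $Q=\{|y|\le r(\frac32),\ y_1\ge-r(\frac12),\ y_2\ge r(\frac12)\}$.

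Now take three players of strength $a$, with $h_3(x)=\sin2x$. Then (H1) and (H2) hold, and $(v_1,v_2)=-r(a)(1,1)$ lies outside the disc of radius $r(a)$. Hence some feasible and individually rational payoffs are not limits of average equilibrium payoffs.
\end{example}

\subsection{Proofs}\label{ss:proofs}
In the functions below, the variable $\tau$ is the remaining time. It decreases at unit speed along a plan. The letter $C$ denotes constants which may change from line to line, and $\Pi_t$ is the heat semigroup of $\frac12\partial_{xx}$ on $\TT$.

\subsubsection{Pre-results}
We shall use the following form of H\"older's inequality. If $\Xi>0$, $G$ is an event and $\alpha>0$, then
\begin{equation}\label{eq:holder}
\E[\Xi1_G]\ge\PP(G)^{1+\alpha}\,\E[\Xi^{-1/\alpha}]^{-\alpha}.
\end{equation}

The existence statement of the first lemma is a periodic version, with running payoffs, of the theorem of \cite{HM}; see also \cite{Man,HaMa}.

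\begin{lemma}\label{le:markov}
Let $\Phi:\TT\to\R^N$ be bounded and Borel. There are a function $V$ and a Borel feedback $u^*$ on $(0,\infty)\times\TT$ such that, with $p=V_x$ and $b^*=b(u^*)$, the pair $(p,u^*)$ is everywhere compatible and
\begin{equation}\label{eq:mild}
V(\tau)=\Pi_\tau\Phi+\int_0^\tau\Pi_{\tau-s}\big[(f+b^*)p+h\big](s)\,ds.
\end{equation}
We call $V$ a \emph{Markov solution from} $\Phi$. It has the following properties.

{\rm(a)} $V$ and $p$ are continuous, and $\|V(\tau)-\Pi_\tau\Phi\|\le C(1+\|\Phi\|)\sqrt\tau$ for $\tau\le1$.

{\rm(b)} $[V(\tau)+K]\steer{\tau}[\Phi+K]$ for every $K$, by plans which keep $Y-V$ constant.

{\rm(c)} $\|p(\tau)\|\le C_*$ for all large $\tau$, with $C_*$ independent of $\Phi$.

{\rm(d)} Under {\rm(H1)}, if $n\ne0$, then $n\cdot p$ does not vanish identically on any nonempty open set.
\end{lemma}

\begin{proof}
For any Borel feedback $u^*$, the linear equation \eqref{eq:mild} has a unique solution with $\|p(\tau)\|\le C(1+\|\Phi\|)\tau^{-1/2}$ for $\tau\le1$, by contraction. By interior parabolic estimates, $V$ is locally bounded in $W^{1,2}_q$ for all $q<\infty$ and $p$ is locally H\"older continuous, uniformly in $u^*$. This gives (a). It also shows that $u^*\mapsto p$ is continuous from the weak-$*$ topology to locally uniform convergence. The correspondence which assigns to $u^*$ the feedbacks a.e.\ compatible with $p$ thus has a closed graph and nonempty convex values. The Kakutani--Fan--Glicksberg theorem gives a fixed point, which we modify on a null set.

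For (b), let $Y$ be $V(\tau,X)$ plus its initial offset, $Z=p(\tau,X)$ and $u=u^*(\tau,X)$. The It\^o--Krylov formula \cite{Kry} gives \eqref{eq:bsde}. The terminal value is attained by (a) and martingale convergence, and $\int|Z|^2dt<\infty$ because $Y$ is bounded.

By Girsanov's theorem and \eqref{eq:holder}, under any control the state lies at time $1$ in a given set of measure at least $\pi$ with probability at least some $\theta>0$. Apply this to the larger of the two sets where $V_i(\tau)$ is at least, or at most, the midpoint of its range. We get $\osc V_i(\tau+1)\le(1-\theta/2)\osc V_i(\tau)+2\|h\|$. With the gradient bound above, this proves (c).

If $n\cdot p=0$ on an open rectangle, then $n\cdot V$ depends only on $\tau$ there, and $\partial_\tau(n\cdot V)=n\cdot h(x)$. This contradicts (H1).
\end{proof}

The next lemma keeps a plan inside a set $\{\Psi<0\}$. We say that a continuous function $\Psi(\tau,x,y)$ on $[\tau_1,\tau_2]\times\TT\times\R^N$ is a \emph{barrier} if, along every plan,
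\[
d\Psi=\cL(\tau,X,Y,Z,u)\,dt+\cN(\tau,X,Y,Z)\,dW^u .
\]
Here $\cL$ and $\cN$ must be Borel, and $\cL$ must be affine in $u$. Moreover $\Psi,\cL,\cN$ must be bounded and Lipschitz in $(y,z)$ on bounded sets, uniformly in the other variables.

\begin{lemma}\label{le:viable}
Let $\Psi$ be a barrier, $\cK$ a compact subset of its domain, and $\varepsilon,C_0>0$. Suppose that at each point of a neighbourhood of $\cK$ where $-\varepsilon\le\Psi<0$, there is a compatible pair $(z,u)$ with
\begin{equation}\label{eq:viable}
|z|\le C_0,\qquad\cN=0,\qquad\cL\le0 .
\end{equation}
Then from any random initial position in $\cK\cap\{\tau=\tau_2,\ \Psi<0\}$ there starts a strict plan, with $|Z|\le C_0+1$, along which $\Psi<0$. It is defined up to and including the time when $\tau=\tau_1$ or the position exits $\cK$, whichever is first.
\end{lemma}

\begin{proof}
The actions compatible with a given $z$ form a face of $U$, and $\cL$ is affine in $u$. So we may require $u$ to be a vertex of $U$. The pairs satisfying \eqref{eq:viable} then form a Borel set with compact sections, which admits a Borel selection $(\bar z,\bar u)(\tau,x,y)$ \cite[Theorem 18.18]{Kec}. Where the hypothesis says nothing, let $\bar z=0$ and let $\bar u$ be a fixed vertex.

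Write $\Psi_t$ for the value of $\Psi$ along the plan, and fix a small $\delta>0$. Let $\theta_0$ be the initial time. On $[\theta_m,\theta_{m+1})$ set
\[
u_t=\bar u(\tau,X_t,Y_{\theta_m}),\qquad Z_t=\bar z(\tau,X_t,Y_{\theta_m})+\delta|\Psi_{\theta_m}|\,u_t,
\]
where $\theta_{m+1}$ is the first time after $\theta_m$ at which
\[
|Y_t-Y_{\theta_m}|+|\Psi_t-\Psi_{\theta_m}|\ge\delta|\Psi_{\theta_m}|.
\]
Then $(Z,u)$ is compatible and no coordinate of $Z$ vanishes. Equation \eqref{eq:bsde} defines $Y$ by explicit integrals, so $Y$ is adapted to $(\cF_t)$.

For small $\delta$, the frozen point $(\tau,X_t,Y_{\theta_m})$ lies in the given neighbourhood of $\cK$. Moreover, $\Psi_t$ and the value of $\Psi$ at the frozen point both lie in $[2\Psi_{\theta_m},\Psi_{\theta_m}/2]$. It follows that along the plan
\[
|\cN|\le C|\Psi_t|,\qquad\cL\le C|\Psi_t| .
\]
If the frozen value is at least $-\varepsilon$, this comes from \eqref{eq:viable} and the Lipschitz bounds. Otherwise $|\Psi_t|\ge\varepsilon/4$ and it comes from boundedness.

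Hence $\log|\Psi_t|$ has a bounded diffusion coefficient and a drift bounded from below, so $\inf_t|\Psi_t|>0$ a.s. Since $Y$ and $\Psi_t$ are It\^o processes with bounded coefficients, the times $\theta_m$ cannot accumulate.
\end{proof}

\begin{lemma}\label{le:strict}
For every plan $(Y,Z,u)$ on $[0,t_1]$ and every $\varepsilon>0$, there is a strict plan $(Y',Z',u')$ with $Y'_0=Y_0$ and $|Y'-Y|\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $\theta_0=0$ and define $\theta_{m+1}$ by $\int_{\theta_m}^{\theta_{m+1}}|Z_t|dt=\delta/(m+1)$. Almost surely, finitely many of these intervals cover $[0,t_1]$. We define $u'$ and $\Delta_t=-\int_0^tZ_s(b(u'_s)-b(u_s))ds$ inductively. On $[\theta_m,\theta_{m+1})$, a player whose coordinate of $Z_t$ is nonzero keeps her action. Any other player $i$ plays $a_i$ if $\Delta_{\theta_m}\cdot Z_t\ge0$, and $-a_i$ otherwise. Then $\Delta_{\theta_m}\cdot(\Delta_t-\Delta_{\theta_m})\le0$, so
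\[
|\Delta_t|^2\le|\Delta_{\theta_m}|^2+4A^2\delta^2/(m+1)^2 .
\]
Hence $|\Delta|\le C\delta$.

Next solve the Lipschitz equation $d\Delta'=(\delta^2-|\Delta'|^2)^+u'\,dW^{u'}$, $\Delta'_0=0$. Since $\log(\delta^2-|\Delta'|^2)$ has bounded coefficients, $|\Delta'|<\delta$ at all times. Take $Y'=Y+\Delta+\Delta'$ and $Z'=Z+(\delta^2-|\Delta'|^2)u'$, with $\delta$ small.
\end{proof}

\subsubsection{Proof of Proposition \ref{pr:bsde}}
For any control $u$, the linear BSDE $dY=-h(X)dt+Z\,dW^u$, $Y_T=g(X_T)$, has a unique bounded solution, and $Y_0=J(u)$. It\^o's formula for $|Y|^2$ shows that $Z$ is square integrable under $\PP$ and under every $\PP^{u'}$. If $u'$ differs from $u$ only in the $i$th component, then
\[
J_i(u')-J_i(u)=\E^{u'}\int_0^T(Z_t)_i\,(u'^{\,i}_t-u^i_t)\,dt .
\]
So compatibility implies the Nash property. The choice $u'^{\,i}=a_i\sgn Z_i$ gives the converse. If $Z_i\ne0$ a.e., then $|u^i|=a_i$ and the integrand is negative wherever $u'^{\,i}\ne u^i$. \qed

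\subsubsection{Proof of Proposition \ref{pr:upper}}
Compactness and convexity are clear. Let $c<c'$ and $n\neq0$. The difference $\varphi=\chi_{c',n}-\chi_{c,n}$ satisfies, for some bounded $\beta$,
\[
\tfrac12\varphi''+(f+\beta)\varphi'=\lambda(c',n)-\lambda(c,n)-(c'-c)|\chi_{c,n}'|.
\]
By (H1), $\chi_{c,n}$ is not constant. Integration against $\pi_\beta$ gives $\lambda(c',n)>\lambda(c,n)$. By \eqref{eq:support},
\begin{equation}\label{eq:nested}
F_c\subset\inte F_A\qquad\text{for }0\le c<A.
\end{equation}

Suppose that $a_N=\max_ia_i$. Put $c_0=|A-2a_N|<A$, and let $y^0$ maximize the last coordinate on $F_{c_0}$. Then $y^0_N=\lambda(c_0,e_N)\ge v_N$. If $n\le0$ and $n_i<0$ for some $i<N$, then $c(n)\ge A-2a_i\ge c_0$, so $n\cdot y^0\le\lambda(c(n),n)$. Therefore $Q\supset F_A\cap(y^0+\R^N_+)$. This set has nonempty interior by \eqref{eq:nested}.

Now let $(Y,Z,u)$ be an equilibrium plan and $|n|=1$. By \eqref{eq:static}, $n\cdot Y$ is a subsolution of the scalar BSDE with Lipschitz generator $n\cdot h(x)+f(x)z+c(n)|z|$. The process $(T-t)\lambda(c(n),n)+\chi_{c(n),n}(X_t)+C$ solves this BSDE. Its terminal value exceeds $n\cdot g(X_T)$ for a constant $C$ independent of $n$. The comparison theorem \cite{EPQ} yields $n\cdot Y_0\le T\lambda(c(n),n)+C$. If $q_0+\BB_\varepsilon\subset Q$, it follows that
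\[
Y_0\in Tq_0+(T+C/\varepsilon)(Q-q_0).
\]
This set lies within a bounded distance of $TQ$. \qed

\subsubsection{Proof of Proposition \ref{pr:seed}}
Let $V$ be a Markov solution from $g$. We first describe its switching curves. We then construct ellipsoids which shrink to the graph of $V$, and check that they satisfy \eqref{eq:viable}.

\step{1}{The switching curves.}
Put $(\phi,\sigma(\tau))=(g,1)$ in the first case of (H2), and $(\phi,\sigma(\tau))=(h,\tau)$ in the second. Write $V=V^0+V^1$, where $V^0(\tau)=\Pi_\tau g+\int_0^\tau\Pi_sh\,ds$. Then $V^0/\sigma\to\phi$ in $C^2$ as $\tau\to0$. From \eqref{eq:mild} we get $\|p(\tau)\|\le C\sigma(\tau)$ for $\tau\le1$, and then $\|V^1_x(\tau)\|_{C^{1/2}}\le C\sigma(\tau)\tau^{1/4}$. Hence $p/\sigma\to\phi'$ in $C^{1/2}$.

On a fixed neighbourhood of a critical point of $\phi_i$, the coordinates $p_j$ with $j\ne i$ have constant signs for small $\tau$. On this neighbourhood
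\[
(f+b^*)p_i=(f+\text{const})\,p_i+a_i|p_i|
\]
has $C^{1/2}$ norm $O(\sigma)$. We may therefore differentiate the $i$th component of \eqref{eq:mild} twice on a smaller neighbourhood, and we find $\partial_{xx}V^1_i=O(\sigma\tau^{1/4})$. Thus $\partial_xp_i/\sigma\to\phi_i''$ uniformly there. For small $\tau>0$, the function $p_i(\tau,\cdot)$ has one simple zero near each critical point of $\phi_i$, and no other zero.

Choose critical points $x_k$ of components $\phi_{i_k}$, $k=1,\dots,N$, such that the $\phi'(x_k)$ form a basis. Choose small disjoint intervals $I_k$ around them, then a small $\tau_0>0$, and then $\delta\ll\tau_0$. For $\tau\in[\tau_0,\tau_0+\delta]$ and small $s>0$ we have
\begin{equation}\label{eq:strips}
\big|\{x:\min_i|p_i|\le s\}\big|\le Cs,\qquad\big|\{x\in I_k:-s\le p_{i_k}<0\}\big|\ge s/C .
\end{equation}
Moreover, $p$ maps $[\tau_0,\tau_0+\delta]\times I_k$ into a closed ball $\Gamma_k$, and every matrix whose $k$th column lies in $\Gamma_k$ for each $k$ is invertible.

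The Markov plan realizes $[V(\tau_0)]\steer{\tau_0}[g]$ and is strict. So it suffices to reach $[V(\tau_0)]$. From now on we measure $\tau$ from $\tau_0$, and we decrease $\delta$ whenever necessary.

\step{2}{The ellipsoids.}
Let $\alpha=1/200$ and $w=w(\tau)=\exp(-\tau^{-2})$. In $(0,\delta]\times\TT$ define
\[
\Sigma=\{\min_i|p_i|\le w\},\qquad\Sigma_k=\{x\in I_k,\ -w\le p_{i_k}<0\}\subset\Sigma,\qquad m=w^{-3/4}1_\Sigma .
\]
Let $\mathcal D=\partial_\tau-\frac12\partial_{xx}-(f+b^*)\partial_x$. Let $M_1,\dots,M_N$ and $G$ be the $\R^N$-valued mild solutions, vanishing at $\tau=0$, of
\begin{equation}\label{eq:MG}
\mathcal DM_k+mM_k=w^{2\alpha}1_{\Sigma_k}\,p,\qquad\mathcal DG=w^{2\alpha}\sum_k1_{\Sigma_k}\,p .
\end{equation}
For $1/q=1-\alpha$ and $t\le1$ we have $\|\Pi_t\varphi\|_{C^1}\le Ct^{-1+\alpha/2}\|\varphi\|_{L^q}$. By \eqref{eq:strips}, $m(\tau)$ is bounded in $L^q$, and the right-hand sides are $O(w^{1+\alpha})$ in $L^q$. Since $w$ is increasing, the solutions exist by contraction and satisfy
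\begin{equation}\label{eq:Mup}
\|M_k(\tau)\|_{C^1}+\|G(\tau)\|_{C^1}\le Cw^{1+\alpha}.
\end{equation}
The coefficients are locally bounded for $\tau>0$, so the It\^o--Krylov formula applies to these functions there.

We claim that the matrix $M$ with columns $M_k$ is invertible, with
\begin{equation}\label{eq:Mlow}
|M^{-1}|\le w^{-1-4\alpha}.
\end{equation}
The Feynman--Kac formula gives
\[
M_k(\tau,x)=\int_0^\tau w(\tau-t)^{2\alpha}\,\E\big[\Xi_t\,(1_{\Sigma_k}p)(\tau-t,x+B_t)\big]dt .
\]
Here $\Xi_t$ is the Girsanov density of the drift $f+b^*$, multiplied by $\exp(-\int_0^tm(\tau-s,x+B_s)ds)$. Thus $M_k\in\mu_k\Gamma_k$, where $\mu_k$ is the same integral without the factor $p$.

By \eqref{eq:strips}, $\E\int_0^\tau m(\tau-s,x+B_s)ds\le Cw(\delta)^{1/4}$ for all $\tau\le\delta$ and all $x$. Khas'minskii's lemma \cite{Kha} says that a nonnegative additive functional whose mean is at most $\frac12$ from every starting point has exponential moment at most $2$. With the Cauchy--Schwarz inequality, it gives $\E[\Xi_t^{-1/\alpha}]\le C$ for small $\delta$.

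Let $t\in[\tau^{3/2},2\tau^{3/2}]$. As $\tau\to0$ we have $w(\tau-t)=w(\tau)^{1+o(1)}$ and, by \eqref{eq:strips},
\[
\PP\big((\tau-t,x+B_t)\in\Sigma_k\big)\ge C^{-1}w(\tau-t)\,e^{-\pi^2/(2t)}=w(\tau)^{1+o(1)},
\]
uniformly in $x$. Now \eqref{eq:holder} gives $\mu_k\ge w^{1+3\alpha+o(1)}$, and \eqref{eq:Mlow} follows.

\step{3}{Verification of \eqref{eq:viable}.}
Set $\xi=M^{-1}(y-V-G)$ and $\Psi=\frac12(|\xi|^2-1)$. Put also
\[
\tilde p=p+G_x+M_x\xi,\quad\eta=M^{-1}(z-\tilde p),\quad\nu=(M^{-1})^{\top}\xi,\quad\beta=w^{2\alpha}\sum_k(1+\xi_k)1_{\Sigma_k}.
\]
Apply It\^o's formula to $Y=V+G+M\xi$ and use \eqref{eq:MG}. Along any plan we get
\[
d\xi=\eta\,dW^u+\big\{-m\xi+M^{-1}\big[\beta p-(b(u)-b^*)\tilde p-M_x\eta\big]\big\}dt .
\]
Hence $\Psi$ is a barrier on each compact subinterval of $(0,\delta]$, with
\[
\cN=\nu\cdot(z-\tilde p),\qquad\cL=-m|\xi|^2+\nu\cdot\big[\beta p-(b(u)-b^*)\tilde p-M_x\eta\big]+\tfrac12|\eta|^2 .
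\]
Let $\frac12\le|\xi|<1$. Then $|\tilde p-p|\le w$, $0<|\nu|\le w^{-1-4\alpha}$ and $0\le\beta\le2w^{2\alpha}$. We distinguish three cases.

(a) \emph{Outside $\Sigma$.} The coordinates of $\tilde p$ have the signs of those of $p$. Take $(z,u)=(\tilde p,u^*)$. Then $\cN=\cL=0$.

(b) \emph{In $\Sigma$, with $|\nu\cdot p|\le w^{1/3}|\nu|$.} Take $z=\tilde p$ and any compatible $u$. Then $\cN=0$ and
\[
\cL\le-\tfrac14w^{-3/4}+Cw^{-2/3-4\alpha}.
\]

(c) \emph{In $\Sigma$, with $|\nu\cdot p|>w^{1/3}|\nu|$.} Let $\hat p$ be obtained from $p$ by setting to zero the coordinates of modulus at most $w$. Take $z=s\hat p$, where
\[
s=(\nu\cdot\tilde p)/(\nu\cdot\hat p)=1+O(w^{2/3}).
\]
Then $\cN=0$ and $|\eta|\le Cw^{-1/3-4\alpha}$. Take $u=u^*$, except that on $\Sigma_k$ player $i_k$ plays $-a_{i_k}+\beta$ instead of $-a_{i_k}$. This is compatible with $z$, because $z_{i_k}=0$ on $\Sigma_k$. Since $b(u)-b^*=\beta$,
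\[
\cL\le-\tfrac14w^{-3/4}+C|\nu|w(1+|\eta|)+\tfrac12|\eta|^2\le-\tfrac14w^{-3/4}+Cw^{-2/3-8\alpha}.
\]

As $\frac23+8\alpha<\frac34$, condition \eqref{eq:viable} holds for small $\delta$, with $C_0$ independent of $\tau$. Apply Lemma \ref{le:viable} successively on the intervals $[2^{-j-1}\delta,2^{-j}\delta]$, with $\cK=\{\Psi\le0\}$. From any initial position with $|\xi|<1$ at $\tau=\delta$, we obtain a strict plan with bounded $Z$ along which $|\xi|<1$. By \eqref{eq:Mup}, $Y-V\to0$ as $\tau\to0$. The proposition follows, with $\Phi_0=V(\delta)+G(\delta)$ and any $r$ such that $2r<w(\delta)^{1+4\alpha}$. \qed

\subsubsection{Proof of Theorem \ref{th:growth}}
Call $[\Phi+K]$ \emph{sustainable} if $[\Phi+K]\steer{\tau}[\Phi_0+\BB_r]$ for some $\tau$. Call an open set $O\subset\R^N$ \emph{available} if, for every compact $K\subset O$, there is a continuous $\Phi$ such that $[\Phi+K]$ is sustainable. By Lemma \ref{le:markov}(b), $\inte\BB_r$ is available.

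We shall prove that $\R^N$ is available. If it is not, there is a maximal available convex set. We show that maximality forbids certain changes of action, and then that one of these changes is always possible.

\step{1}{Two properties of an available set $O$.}
\emph{There is one continuous function $\Phi$, called a centre of $O$, such that for every compact $K\subset O$ some translate $[\Phi+d+K]$, $d\in\R^N$, is sustainable.}

Take compact sets $K_j$ whose interiors increase to $O$, and $\Phi_j$ such that $[\Phi_j+K_j]$ is sustainable. By Lemma \ref{le:markov}(b) and (c), we may assume that $\|\Phi_j'\|\le C_*$. A subsequence of $\Phi_j-\Phi_j(0)$ converges uniformly to some $\Phi$. For $K\subset O$ compact, $[\Phi+\Phi_j(0)+K]\subset[\Phi_j+K_j]$ for large $j$ in the subsequence. This proves the claim. It also shows that the theorem follows from the availability of $\R^N$, by taking $K=\BB_{R+\|\Phi\|}$.

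\smallskip
\emph{The convex hull of $O$ is available.}

Let $K\subset\conv O$ be compact. Choose a compact $K'$ and $\rho>0$ with $K\subset\conv K'$ and $K'+\BB_{2\rho}\subset O$. Choose a continuous $\Phi$ such that $[\Phi+K'+\BB_{2\rho}]$ is sustainable. Each $d\in K$ is the mean of a step function $\varphi:\TT\to K'$. Let $V$ be a Markov solution from $x\mapsto\Phi(x)+\varphi(jx)$, where $j$ is an integer. Take $\delta$ small, independently of $d$, and then $j$ large. By Lemma \ref{le:markov}(a), $\|V(\delta)-\Phi-d\|\le\rho$. Hence
\[
[\Phi+d+\BB_\rho]\subset[V(\delta)+\BB_{2\rho}]\steer{\delta}[\Phi+K'+\BB_{2\rho}].
\]
Finitely many balls $d+\BB_\rho$ cover $K$, so $[\Phi+K]$ is sustainable.

\step{2}{A maximal available set.}
Let $E$ be a linear subspace of maximal dimension such that $E+\inte\BB_\rho$ is available for some $\rho>0$. Assume, for contradiction, that $E\ne\R^N$. Consider the available convex sets containing $E+\inte\BB_\rho$. They are invariant under translation by $E$.

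Their sections by $E^\perp$ are uniformly bounded. Otherwise there would be such sets $S_j$ and points $d_j\in S_j\cap E^\perp$ with $|d_j|\to\infty$ and $d_j/|d_j|\to e$. By convexity, $S_j\supset E+[0,d_j/2]+\inte\BB_{\rho/2}$. Every compact subset of $E+\R e+\inte\BB_{\rho/2}$, translated by $d_j/4$, would lie in $S_j$ for large $j$. This contradicts the choice of $E$.

Take a sequence of these sets whose sections have volumes tending to the supremum. By Blaschke's selection theorem, we may assume that the closed sections converge. Let $S$ be the sum of $E$ and the relative interior of the limit. Each compact subset of $S$ eventually lies in the sets of the sequence. So $S$ is available and its section has maximal volume. Taking convex hulls as in Step 1, we conclude:
\begin{equation}\label{eq:maximal}
\text{no available open set contains both $S$ and a point of }\partial S.
\end{equation}

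\step{3}{Regular points of $\partial S$.}
Let $\partial_0S$ be the set of boundary points which lie on the boundary of an open ball contained in $S$. It is dense in $\partial S$. At $d\in\partial_0S$ there is a unique outer unit normal $n(d)$, and $n(d)\perp E$. All unit normals at nearby boundary points are close to $n(d)$.

Call $d_0\in\partial_0S$ \emph{regular} if the support $\{j:n_j(d)\ne0\}$ is the same for all $d\in\partial_0S$ near $d_0$. In any nonempty relatively open subset of $\partial S$, a point of $\partial_0S$ whose support has maximal size is regular. So regular points are dense. We call their normals \emph{regular normals}. We have:
\begin{equation}\label{eq:span}
\text{for every $\gamma\notin E$ there is a regular normal $n$ with }n\cdot\gamma>0.
\end{equation}
Indeed, the ray $\R_+\gamma$ leaves $S$. All normals at the exit point, and hence all normals near it, satisfy $n\cdot\gamma>0$.

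Let $d_0$ be regular and $n=n(d_0)$. Let $L$ be the space of vectors orthogonal to $n(d)$ for all $d\in\partial_0S$ close enough to $d_0$. Then $L\perp n$, and $L$ contains $E$ and every $e_j$ with $n_j=0$.

At a.e.\ point of $S$, the gradient of the Lipschitz function $\dist(\cdot,\R^N\setminus S)$ is $-n(d)$, where $d\in\partial_0S$ is the nearest boundary point. Outside $S$ the gradient is a.e.\ zero. Hence, in a ball around $d_0$, this function is constant in the directions of $L$. The set $S$ is thus locally a cylinder along $L$. Combining this with the inner ball at $d_0$, we find $\Lambda\ge0$ such that, for $d$ near $d_0$,
\begin{equation}\label{eq:psi}
\psi(d):=n\cdot(d-d_0)+\Lambda\dist(d-d_0,L)^2<0\quad\Longrightarrow\quad d\in S .
\end{equation}

\step{4}{A consequence of maximality.}
Let $\Phi$ be a centre of $S$ and let $V$ be a Markov solution from $\Phi$. Let $\cO\subset(0,\infty)\times\TT$ be the set where no coordinate of $p$ vanishes. By Lemma \ref{le:markov}(d) it is open and dense, and $b^*$ is locally constant on it. Let $d_0,n,L,\Lambda$ be as in Step 3. We claim that at every point of $\cO$,
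\begin{equation}\label{eq:nogain}
(b(u)-b^*)\,n\cdot p\le\Lambda\dist(z-p,L)^2\quad\text{if $(z,u)$ is compatible and }n\cdot z=n\cdot p .
\end{equation}
Suppose that this fails at $(\tau_0,x_0)\in\cO$ for a pair $(z^0,u^0)$. Then $n\cdot z^0\neq0$. We shall push $\partial S$ outwards near $d_0$ with a barrier of Hopf type.

Let $\delta,\rho>0$ be small and let $I$ be a small open interval around $x_0$. Choose $\ell_0\in C^\infty(\TT)$ with $|\ell_0|\le\frac14$ and with all its critical points in $I$. For $\tau\in[\tau_0,\tau_0+\delta]$ and $d=y-V(\tau,x)$, put
\[
\ell=\ell_0(x)+\frac{\tau-\tau_0}{\delta}-\frac12-\frac{|d-d_0|^2}{\rho^2},\qquad\varphi=e^{\mu\ell}-1,\qquad\Psi=\psi(d)-\kappa\varphi .
\]
The parameters are fixed in this order: first $\delta,\rho,I$, then $\mu$ large, then $\kappa>0$ small.

Along a plan, $d(Y-V)=(Z-p)\,dW^u-(b(u)-b^*)p\,dt$. So $\Psi$ is a barrier. With $\zeta=z-p$, and derivatives taken in the variables $(\tau,x,d)$,
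\begin{align*}
\cN&=\Psi_x+\Psi_d\cdot\zeta,\\
\cL&=-\Psi_\tau+\tfrac12\Psi_{xx}+(f+b(u))\Psi_x+\Psi_{xd}\cdot\zeta+\tfrac12\Psi_{dd}\zeta\cdot\zeta-(b(u)-b^*)\,\Psi_d\cdot p .
\end{align*}
We verify \eqref{eq:viable} for $|d-d_0|\le2\rho$.

\smallskip
\emph{The case $x\in I$.} Use the pair $(sz^0,u^0)$, with the scalar $s$ determined by $\cN=0$. At $(\tau_0,x_0,d_0)$ and for $\kappa=0$, we have $s=1$ and
\[
\cL=\Lambda\dist(z^0-p,L)^2-(b(u^0)-b^*)\,n\cdot p<0 .
\]
Fix $\delta,\rho,I$ so small that, for $\kappa=0$, both $s$ and $-\cL$ remain above a positive constant. We also require that, for $|d-d_0|\le2\rho$, \eqref{eq:psi} holds and $|\partial_j\psi|\ge|n_j|/2$ for all $j$. Whatever $\mu$ is, \eqref{eq:viable} then holds for small $\kappa$.

\smallskip
\emph{The case $x\notin I$.} Among the indices $j$ with $n_j\ne0$, choose one for which $|p_j|$ is largest. Take $\zeta=-(\Psi_x/\Psi_{d_j})e_j$. Then $\cN=0$ and, for small $\kappa$, $|\zeta|\le C\kappa|\varphi_x|$.

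If $|p_j|>|\zeta|$, take $u=u^*$, which is compatible with $p+\zeta$. The last term of $\cL$ vanishes. Otherwise take any compatible $u$. In this situation $|p_i|\le|\zeta|$ whenever $n_i\ne0$. When $n_i=0$ we have $e_i\in L$, so $\Psi_{d_i}=-\kappa\varphi_{d_i}$. Hence $|\Psi_d\cdot p|\le C\kappa(|\varphi_x|+|\varphi_d|)$. In both situations,
\begin{align*}
\cL&\le\kappa\big[\varphi_\tau-\tfrac12\varphi_{xx}+C|\varphi_x|+C|\varphi_d|\big]+C_\mu\kappa^2\\
&=\kappa\mu e^{\mu\ell}\big[\ell_\tau-\tfrac12\ell_{xx}-\tfrac\mu2\ell_x^2+C|\ell_x|+C|\ell_d|\big]+C_\mu\kappa^2,
\end{align*}
where $C$ is independent of $\mu$ and $\kappa$. Outside $I$, $|\ell_x|$ is bounded away from zero. So $\cL\le0$ if $\mu$ is large and then $\kappa$ is small.

\smallskip
Apply Lemma \ref{le:viable} with $\cK=\{|d-d_0|\le\rho\}$. At $\tau=\tau_0+\delta$ and $d=d_0$ we have $\ell\ge\frac14$. Hence at this time $\Psi<0$ for all $x$ and all $d$ in an open ball $O\subset d_0+\BB_\rho$ centred at $d_0$. When the plan stops, either $\tau=\tau_0$ or $|d-d_0|=\rho$, and in both cases $\ell\le-\frac14$. At that time $Y-V$ belongs to
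\[
K_0=\big\{d:\ |d-d_0|\le\rho,\ \psi(d)\le-\kappa(1-e^{-\mu/4})\big\},
\]
which is a compact subset of $S$ by \eqref{eq:psi}. From then on we keep $Y-V$ constant until $\tau=0$.

For every compact $K\subset S\cup O$, we have shown that
\[
[V(\tau_0+\delta)+K]\steer{\tau_0+\delta}\big[\Phi+(K_0\cup(K\setminus O))\big].
\]
A translate of the right-hand side is sustainable, because $\Phi$ is a centre of $S$. So $S\cup O$ is available, contrary to \eqref{eq:maximal}. This proves \eqref{eq:nogain}.

\step{5}{The contradiction.}
\emph{Suppose that $E\ne\{0\}$.} By Lemma \ref{le:markov}(d), there is a point of $\cO$ where $p\notin E$. Move from $p$ along a line parallel to $E$, in a direction in which some coordinate approaches zero. Stop at the first point $z$ where some coordinate $z_i$ vanishes. Let $u$ be $u^*$ with the action of player $i$ reversed. Then $(z,u)$ is compatible, $z-p\in E$, and $b(u)-b^*=-2a_i\sgn p_i$. By \eqref{eq:span}, some regular normal satisfies $(b(u)-b^*)\,n\cdot p>0$. Since $E\subset L$, this contradicts \eqref{eq:nogain}.

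\smallskip
\emph{Suppose now that $E=\{0\}$.} The function $p_1$ has mean zero in $x$ and is not identically zero. So the open set $\{p_1<0\}$ has a boundary point in $(0,\infty)\times\TT$. Let $p^0$ be the value of $p$ there, so that $p^0_1=0$. Approach this point by a sequence in $\cO\cap\{p_1<0\}$.

If $p^0\ne0$, choose a regular normal with $n\cdot p^0>0$. Along the sequence take $z=s(p-p_1e_1)$, where $s\to1$ is determined by $n\cdot z=n\cdot p$, and reverse the action of player $1$. The left side of \eqref{eq:nogain} tends to $2a_1\,n\cdot p^0>0$ and the right side tends to $0$. This is a contradiction.

Hence $p^0=0$. Passing to a subsequence, we may assume that $p/|p|\to\gamma$ and that the signs of the coordinates of $p$ are fixed. Then $b^*$ has a fixed value $b^0$ along the sequence. In \eqref{eq:nogain} use the maximizer of \eqref{eq:static} described there, for which $z=O(|p|)$. Dividing by $|p|$ and passing to the limit, we obtain
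\begin{equation}\label{eq:last}
c(n)\,|n\cdot\gamma|\le b^0\,n\cdot\gamma\qquad\text{for every regular normal }n .
\end{equation}
By \eqref{eq:span} there are regular normals $n^\pm$ with $\pm n^\pm\cdot\gamma>0$. Thus
\begin{equation}\label{eq:last2}
-A<c(n^+)\le b^0\le-c(n^-)<A .
\end{equation}
In particular $c(n^\pm)<A$, so $n^\pm\le0$. As they are distinct unit vectors, there are $i\ne j$ with $n^+_i<0$ and $n^-_j<0$. Then $c(n^+)+c(n^-)\ge2(A-a_i-a_j)$. If $N\ge3$ this is positive, which contradicts \eqref{eq:last2}.

Finally let $N=2$. Since $|b^0|<A$, \eqref{eq:last} shows that every regular normal with a positive coordinate is orthogonal to $\gamma$. By \eqref{eq:span} applied to $(1,1)$, some regular point $d_0$ has such a normal $n$. The regular normals near $d_0$ also have a positive coordinate. They are therefore orthogonal to $\gamma$, and hence equal to $n$. By density, $n(d)=n$ for all $d\in\partial_0S$ near $d_0$, so $L=n^\perp$.

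The right side of \eqref{eq:nogain} is now zero, and \eqref{eq:static} gives $A|n\cdot p|\le b^*\,n\cdot p$ on $\cO$. So $n\cdot p$ vanishes on the nonempty open set $\cO\cap\{b^*=b^0\}$. This contradicts Lemma \ref{le:markov}(d).

We conclude that $E=\R^N$, and the theorem is proved. \qed

\subsubsection{Proof of Proposition \ref{pr:move}}
Choose $\varepsilon>0$ with $Q_1+\BB_{3\varepsilon}\subset Q$. For $|n|=1$ and $2\delta<N^{-1/2}$, put
\[
c^\delta(n)=\max_{j:\,n_j\neq0}\Big\{-A+(c_j(n)+A)\min\big(1,(|n_j|/\delta-1)^+\big)\Big\}.
\]
This function is continuous. For each $n$ there is an index $j$ with
\begin{equation}\label{eq:index}
|n_j|>\delta\qquad\text{and}\qquad c_j(n)\ge c^\delta(n).
\end{equation}
As $\delta\downarrow0$, $c^\delta(n)$ increases to $c(n)$. The open sets $\{n:\lambda(c^\delta(n),n)>\max_{q\in Q_1}n\cdot q+2\varepsilon\}$ therefore increase to the unit sphere. By compactness, one of them is the whole sphere. We fix such a $\delta$.

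Approximate the continuous map $n\mapsto\chi_{c^\delta(n),n}\in C^2(\TT)$ uniformly by a smooth one. We obtain a function $\chi(x,n)$ with
\begin{equation}\label{eq:corrector}
\tfrac12\chi_{xx}+f\chi_x+c^\delta(n)|\chi_x|+n\cdot h\ge n\cdot q+\varepsilon\qquad(|n|=1,\ q\in Q_1).
\end{equation}
Extend it smoothly to $d\in\R^N$, so that $\chi(x,d)=\chi(x,d/|d|)$ for $|d|\ge1$. For $q\in Q_1$ and $R_0$ large, consider the barrier
\[
\Psi=(1+|d|^2)^{1/2}-R_0-\chi(x,d),\qquad d=y-\tau q,\quad0\le\tau\le s .
\]
Along a plan, $d(Y-\tau q)=(q-h)\,dt+Z\,dW^u$. Where $|\Psi|\le1$, let $n=d/|d|$. There $\Psi_d-n$, $\Psi_{xd}$ and $\Psi_{dd}$ are $O(1/R_0)$.

Take $j$ as in \eqref{eq:index} and $z=(\chi_x/\Psi_{d_j})e_j$. Let the players other than $j$ push in the direction of $\chi_x$. For large $R_0$, $\Psi_{d_j}$ has the sign of $n_j$ and $z$ is bounded independently of $R_0$. Then $\cN=0$ and $b(u)\chi_x=c_j(n)|\chi_x|$. By \eqref{eq:corrector},
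\[
\cL=-\tfrac12\chi_{xx}-(f+b(u))\chi_x+n\cdot(q-h)+O(1/R_0)\le-\varepsilon+O(1/R_0).
\]
So \eqref{eq:viable} holds for some $R_0$ independent of $q$ and $s$, and we may assume that $\Psi<0$ at $d=0$. Lemma \ref{le:viable}, with $\cK=\{\Psi\le0\}$, gives the result with $R=R_0+\|\chi\|$. \qed

\subsubsection{Proof of Theorem \ref{th:main} and Corollary \ref{co:folk}}
The last inclusion of the theorem is Proposition \ref{pr:upper}. For the first one, let $Q_1\subset\inte Q$ be a compact neighbourhood of $Q_0$. Take $R$ from Proposition \ref{pr:move}, then $\tau_1,r,\Phi_0$ from Proposition \ref{pr:seed}, and then $\tau_2,d$ from Theorem \ref{th:growth}. Put $s=T-\tau_1-\tau_2$. If $T$ is large, then $q'=(Tq-d)/s$ belongs to $Q_1$ for every $q\in Q_0$. Therefore
\[
[Tq]=[d+sq']\steer{s}[d+\BB_R]\steer{\tau_2}[\Phi_0+\BB_r].
\]
By Lemma \ref{le:strict}, we may replace this plan by a strict one which starts at $Tq$ and ends in $[\Phi_0+\BB_{2r}]$. Proposition \ref{pr:seed} continues it to a strict plan with $Y_T=g(X_T)$. By Proposition \ref{pr:bsde}, $Tq\in\cE^*(T,x)$. The Hausdorff convergence follows, because $Q$ is the closure of its interior.

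\medskip
We turn to the corollary. For (i), assume that $a_1\le a_2$ and put $c=a_2-a_1$. By \eqref{eq:support}, $v_1=\min_{F_c}y_1$ and $v_2=\max_{F_c}y_2$. A point $y^0\in F_c$ which minimizes the first coordinate therefore satisfies $y^0\le v$. Let $y\in F_A$ with $y\ge v$. The only constraints of \eqref{eq:Q} left to check have $n_1,n_2<0$. For these $c(n)=c$, and $n\cdot y\le n\cdot y^0\le\lambda(c,n)$.

For (ii), write $F=F_{(N-2)a}$. We have $c(n)=(N-2)a$ for all nonzero $n\le0$, and these constraints together define $F+\R^N_+$. This gives the formula for $Q$. Also $v_i=\min_Fy_i$, so $F\subset v+\R^N_+$. If $v\in F$, then $F+\R^N_+=v+\R^N_+$. If $v\notin F$, the projection $y$ of $v$ on $F+\R^N_+$ lies in $F$ and differs from $v$. By \eqref{eq:nested}, the points of the segment $[v,y)$ close to $y$ are feasible. They are individually rational and lie outside $F+\R^N_+$. \qed

\section{Generalizations}\label{sec:gen}
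We close with two extensions and with the limits of the result.

\medskip
\noindent\textbf{(i) Other action sets.} Each interval $[-a_i,a_i]$ may be replaced by any compact subset of $\R$ with at least two points, for instance by a set of two actions. After a shift of $f$, this set has extreme points $\pm a_i$. The deviation used in Proposition \ref{pr:bsde} can be taken with values $\pm a_i$, and so can the equilibria that we construct. Hence Theorem \ref{th:main} holds unchanged.

\medskip
\noindent\textbf{(ii) Arbitrary terminal payoffs.} Assumption (H2) is used only in Proposition \ref{pr:seed}. Assume (H1) alone, let $g$ be any bounded Borel function, and fix $\varepsilon>0$. Apply Theorem \ref{th:growth} with $\Phi_0=g$ and $r=\varepsilon/2$, together with Proposition \ref{pr:move}. For $q\in\inte Q$ and $T$ large, we obtain a plan with $Y_0=Tq$ and $|Y_T-g(X_T)|\le\varepsilon/2$. Its control is an exact equilibrium for the terminal payoff $Y_T$. In the original game, its payoff is within $\varepsilon/2$ of $Tq$ and no deviation gains more than $\varepsilon$. This bounds the total gain over $[0,T]$, and not merely the gain per unit of time.

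\medskip
\noindent\textbf{(iii) Limitations.} Suppose that each player also pays $\frac\varepsilon2\int_0^T|u^i_t|^2dt$, with $\varepsilon>0$. Her best reply is then the projection of $z_i/\varepsilon$ on $[-a_i,a_i]$. The generator $H$ of the BSDE has linear growth and satisfies
\[
|H(x,z)-H(x,z')|\le C(1+|z|)\,|z-z'|.
\]
Since $g$ is smooth, the associated semilinear system has a solution with bounded gradient on $[0,T]$. The usual $L^2$ estimate shows that every solution of the BSDE coincides with it. So the equilibrium is unique for each $T$, and the conclusion of Theorem \ref{th:main} fails however small $\varepsilon$ is.

We have not determined the exact condition on $g$ under which Theorem \ref{th:main} holds. Our proofs also use that the state space is compact and one-dimensional. The real line with a confining drift, and higher dimensions, are not covered.

\end{document}
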